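# Exact controllability to the ground state solution for the bilinear heat equation with infinitely many lost directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the interval $(0,1)$, with Dirichlet conditions, we study the equation
$$u_t-u_{xx}+p(t)\mu(x)u=0,$$
where $p$ is a scalar control. Alabau-Boussouira, Cannarsa and Urbani proved its local exact controllability to the ground state solution when the linearized system controls every mode. For polynomial $\mu$ satisfying a nondegeneracy assumption, we give a necessary and sufficient condition for local exact controllability, in some finite time, by controls that are small in $H^1$. The condition covers antisymmetric potentials, for which the linearized system misses half of the modes. For instance, controllability holds for $\mu(x)=x+\varepsilon(x-\frac12)^3$ when $\varepsilon>0$ is small, and fails in every time when $\varepsilon\le0$ is small. For $\mu(x)=x$ it fails even for controls of arbitrary size.

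## 1. Introduction

In the real Hilbert space $X=L^2(0,1)$, consider the problem
$$
\begin{cases}
u_t-u_{xx}+p(t)\mu(x)u=0,& x\in(0,1),\ t>0,\\
u(t,0)=u(t,1)=0,\\
u(0,\cdot)=u_0 ,
\end{cases}\tag{1.1}
$$
where the potential $\mu$ is given and the real function $p$ is the control. Let $\varphi_k(x)=\sqrt2\sin(k\pi x)$, and let $\psi_1(t)=e^{-\pi^2t}\varphi_1$ be the ground state solution.

We say that (1.1) is *$H^m$-locally controllable in time $T$* if the following holds. For every $\epsilon>0$ there is $R>0$ such that each $u_0$ with $\|u_0-\varphi_1\|<R$ is steered to $u(T)=\psi_1(T)$ by a control with $\|p\|_{H^m(0,T)}\le\epsilon$.

In [1], local exact controllability to $\psi_1$ is proved in any time, provided that the moments
$$b_k=\langle\mu\varphi_1,\varphi_k\rangle$$
never vanish and decay at most polynomially. If $K$ belongs to
$$Z=\{k\ge1:\ b_k=0\},$$
then the control has no first order effect on the direction $\varphi_K$, and we call this direction *lost*. The set $Z$ is infinite in very natural cases. We call $\mu$ *antisymmetric* if $\mu(x)+\mu(1-x)$ is constant. For such potentials, which include the uniform field $\mu(x)=x$, every odd $K\ge3$ belongs to $Z$.

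In this paper we determine when the lost directions can be recovered. Set $\lambda_k=\pi^2(k^2-1)$. For $K\in Z$, define
$$
\beta_j=b_j\langle\mu\varphi_j,\varphi_K\rangle,\qquad d_j=\lambda_j-\frac{\lambda_K}2,\qquad c_K=\langle(\mu')^2\varphi_1,\varphi_K\rangle,
$$
and
$$
S_K(\omega)=\sum_{j:\ d_j\neq0}\frac{\beta_j\,d_j}{d_j^2+\omega^2},\qquad\omega\in\mathbb R.\tag{1.2}
$$
Our nondegeneracy assumption is the following.

**(H)** *$\mu$ is a real polynomial. Either $|\mu'(0)|\ne|\mu'(1)|$, or else $\mu'(0)\neq0$ and $b_k\ne0$ for all even $k$.*

**Theorem 1.1.** *Assume* (H). *The following properties are equivalent.*

(a) *For every $K\in Z$, the function $S_K$ takes both positive and negative values.*

(b) *There is $T>0$ such that (1.1) is $H^m$-locally controllable in time $T$ for every $m\in\mathbb N$.*

(c) *There is $T>0$ such that (1.1) is $H^1$-locally controllable in time $T$.*

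*If $c_K\ne0$ for all $K\in Z$, then $H^1$ can be replaced by $L^2$ in* (c).

The main part of the theorem is the implication (a)$\Rightarrow$(b) when $Z$ is infinite. Condition (a) allows each lost direction to be moved both ways by a control acting long before time $T$. For infinitely many directions, this yields only approximate controllability of the second order term. To reach the target exactly we act up to the final time, although on short time intervals each lost mode with $c_K\ne0$ drifts in a fixed direction (Remark 4.2).

The idea is to balance two quadratic effects. A control whose frequency is comparable to its rate of decay creates boundary layers, which push all the high lost modes in the negative direction. A much faster oscillation acts as a second, nonnegative control with profile $(\mu')^2$, which pushes the $K$-th mode with the sign of $c_K$. We show that (a) forces $c_K>0$ for large $K$. The two effects can then be made to cancel exactly, for all large $K$ at once. Along the resulting trajectory the second control is strictly positive near the final time, so it can be perturbed in both directions.

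For antisymmetric potentials, the behavior of the high modes can be read at the boundary.

**Theorem 1.2.** *Let $\mu$ be an antisymmetric polynomial.*

(i) *If $\mu'(0)\mu''(0)>0$, then (1.1) is not $L^2$-locally controllable in any time.*

(ii) *If $\mu'(0)\mu''(0)<0$, then $S_K$ changes sign for all but finitely many odd $K\ge3$.*

In Section 6 we verify (a) completely for $\mu(x)=x+\varepsilon(x-\frac12)^3$ with small $\varepsilon>0$. As in [1], the local result has a global consequence.

**Theorem 1.3.** *Assume* (H) *and* (a). *For every $R>0$ there is $T_R>0$ such that every $u_0$ with $\|u_0-\langle u_0,\varphi_1\rangle\varphi_1\|\le R|\langle u_0,\varphi_1\rangle|$ can be steered to $\langle u_0,\varphi_1\rangle\psi_1(T_R)$ in time $T_R$, by a control in $L^2(0,T_R)$.*

For the uniform field, the obstruction does not depend on the size of the control.

**Theorem 1.4.** *Let $\mu$ be affine. There is $\eta_0>0$ such that, if $u_0=\varphi_1-\eta\varphi_3$ with $0<\eta\le\eta_0$, then $u(T)\notin\mathbb R\varphi_1$ for all $T>0$ and all $p\in L^1(0,T)$.*

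We now discuss earlier work. Exact controllability to arbitrary states is ruled out by [4]. The result of [1] was extended to other eigensolutions in [2] and to weaker spectral assumptions in [9], in both cases for nonvanishing moments.

For the Schrödinger equation, the potential $\mu(x)=x$ describes a particle in a moving box. That system is not controllable in small time by small controls [12], but it is controllable in large time [5, 6]. Theorem 1.4 shows that the parabolic analogue of the latter result is false. Finitely many lost directions are recovered in large time in [8] for the Schrödinger equation and in [11] for the Korteweg–de Vries equation, by the power series method of [14].

The closest parabolic results are those of Beauchard and Marbach [7] and of Nguyen and Tran [20]. The first paper proves quadratic obstructions in small time. It also constructs a special nonlinearity for which infinitely many lost directions are recovered, with controls in a negative Sobolev space. Here the equation is given, and the controls have any prescribed finite regularity. The second paper extends to every finite time the obstruction found in [19] for the Burgers equation. It uses a Fourier multiplier on a shifted line, in an approach going back to [15]. Our function $S_K$ is the analogue of that multiplier, and our proof of (c)$\Rightarrow$(a) follows the same scheme.

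We also borrow ideas from the return method [13], the moment method [17] and the source term method [18]. The appearance of $(\mu')^2$ through conjugation is exploited in [16] for approximate controllability. The proof of Theorem 1.4 adapts the two-point maximum principle of Andrews and Clutterbuck [3].

Section 2 contains preliminaries, and Section 3 the main construction for antisymmetric potentials. Theorem 1.1 is proved in Section 4 and the other theorems in Section 5. Section 6 treats cubic perturbations of the uniform field.

## 2. Preliminaries

Throughout the paper $\mu$ is a real polynomial. Let $L=-\partial_x^2-\pi^2$, and let $A$ be its realization on $H^2\cap H^1_0(0,1)$, so that $A\varphi_k=\lambda_k\varphi_k$. After replacing $u$ by $e^{\pi^2t}u$, the target becomes $\varphi_1$.

In Sections 2–4 we use the remaining time $s=T-t$ as the variable, and a dot denotes $\partial_s$. Thus data are given at $s=T$ and the target must be reached at $s=0$. We write $\hat f(\lambda)=\int_0^\infty e^{-\lambda s}f(s)\,ds$. Solutions of
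$$-\dot v+Av+f=0\quad\text{on }(0,T)\tag{2.1}$$
satisfy
$$\langle v(0),\varphi_k\rangle=e^{-\lambda_kT}\langle v(T),\varphi_k\rangle-\langle\hat f(\lambda_k),\varphi_k\rangle.\tag{2.2}$$

Let $D=2\mu'\partial_x+\mu''$. For $P\in H^1(0,T)$, the substitution $u=e^{-P\mu}\tilde u$ turns $-\dot u+Au+p\mu u=0$ into
$$-\dot{\tilde u}+A\tilde u+\big((p+\dot P)\mu+PD-P^2(\mu')^2\big)\tilde u=0.\tag{2.3}$$
Note that $D\varphi_1=-A(\mu\varphi_1)$ has no component along the lost directions.

### 2.1. The set of lost directions

We call $f$ *symmetric* if $f(1-x)=f(x)$ and *skew* if $f(1-x)=-f(x)$. The function $\varphi_k$ is symmetric for odd $k$ and skew for even $k$. If $f\in H^2(0,1)$ has the same symmetry as $\varphi_k$, Green's formula gives
$$\langle Lf,\varphi_k\rangle=\lambda_k\langle f,\varphi_k\rangle-2\varphi_k'(0)f(0).\tag{2.4}$$
Suppose in addition that $f$ is a combination of the functions $x^n\cos\pi x$ and $x^n\sin\pi x$. Then $L^nf=0$ for large $n$, and
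$$\langle f,\varphi_k\rangle=2\varphi_k'(0)\sum_{n\ge0}\lambda_k^{-n-1}(L^nf)(0),\qquad k\ge2.\tag{2.5}$$

Set $\nu_K=\mu'(0)^2-(-1)^K\mu'(1)^2$.

**Lemma 2.1.** *Under* (H), *one of the following cases occurs:*

(I) *$Z$ is finite;*

(II) *$\mu$ is antisymmetric, $\mu'(0)\ne0$ and $Z\setminus\{1\}=\{3,5,7,\dots\}$.*

*In both cases $1/|b_k|$ grows at most polynomially for $k\notin Z$, and $\nu_K\ne0$ for $K\in Z$.*

*Proof.* Apply (2.5) to the symmetric and skew parts of $\mu\varphi_1$. For each parity of $k\ge 2$, the quotient $b_k/\varphi_k'(0)$ is a polynomial in $1/\lambda_k$. For even $k$, its coefficient of degree two is a nonzero multiple of $\mu'(0)+\mu'(1)$. So this polynomial is nonzero under either alternative of (H). For odd $k$, the polynomial vanishes identically only if the symmetric part of $\mu$ is constant. In that case $\mu'(0)=\mu'(1)$, and the second alternative of (H) holds. The assertion on $\nu_K$ follows directly from (H). ∎

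### 2.2. Weighted estimates

For $\alpha>0$ and $\lambda\ge0$, set
$$\rho(s)=e^{-1/s^2},\qquad E_\alpha(\lambda)=\sup_{s>0}e^{-\lambda s}\rho(s)^\alpha=\exp\Big(-\tfrac32(2\alpha)^{1/3}\lambda^{2/3}\Big).$$
For a sequence $y$, let $|y|_\alpha=\sup_k|y_k|/E_\alpha(\lambda_k)$. We write $f=O(\rho^{\alpha-})$ if $f=O(\rho^\beta)$ for every $\beta<\alpha$.

We shall use three elementary facts without comment:

- if $f=O(\rho^\alpha)$ has compact support, then $\hat f=O(E_\alpha)$ on $[0,\infty)$;
- $e^{-c\lambda}=O(E_\alpha(\lambda))$ for every $c>0$;
- $\lambda^nE_\alpha(\lambda)=O(E_\beta(\lambda))$ whenever $0<\beta<\alpha$.

**Lemma 2.2.** *Let $0<\beta<\alpha$ and $\tau>0$. There is a linear map which associates to each real sequence with $|y|_\alpha<\infty$ a function $h\in C^\infty(\mathbb R)$, supported in $[0,\tau]$, such that*
$$\hat h(\lambda_k)=y_k\quad(k\ge1),\qquad |h^{(j)}|\le C_j|y|_\alpha\,\rho^\beta\quad(j\ge0).$$

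*Proof.* We have $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\pi$. So [10, Theorem 2.4], after a time reversal, gives the following (see also [1, Section 2]). For each $\theta\in(0,1]$ there are $\sigma_k^\theta\in L^2(0,\theta)$ with
$$\widehat{\sigma_k^\theta}(\lambda_j)=\delta_{jk},\qquad\|\sigma^\theta_k\|_{L^2}\le Ce^{C\sqrt{\lambda_k}+C/\theta}.$$
Let $\chi_\theta\ge0$ be a standard mollifier supported in $(0,\theta)$. Define
$$h_k(s)=\frac{e^{\lambda_ks_k}}{\hat\chi_{\theta_k}(\lambda_k)}\,(\sigma_k^{\theta_k}*\chi_{\theta_k})(s-s_k).$$
Then $\hat h_k(\lambda_j)=\delta_{jk}$, and $h_k$ is supported in $[s_k,s_k+2\theta_k]$.

For large $k$, take $s_k=(2\alpha/\lambda_k)^{1/3}$ and $\theta_k=\eta s_k$, where $2\alpha\eta<\alpha-\beta$. For the finitely many other $k$, take any support inside $(0,\tau)$. For large $k$ we have
$$E_\alpha(\lambda_k)=e^{-\lambda_ks_k-\alpha/s_k^2},\qquad \hat\chi_{\theta_k}(\lambda_k)\ge e^{-2\alpha\eta/s_k^2},\qquad \sqrt{\lambda_k}+1/\theta_k=o(s_k^{-2}).$$
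Since $\rho$ is increasing, it follows that $E_\alpha(\lambda_k)|h_k^{(j)}|\le C_je^{-c/s_k^2}\rho^\beta$. Hence $h=\sum y_kh_k$ has the required properties. ∎

**Lemma 2.3.** *Let $v$ solve (2.1) with $v(T)\in H^1_0$, $v(0)=0$ and $\|f\|\le M\rho^\alpha$. Then, for $0<\beta<\alpha$,*
$$\|v(s)\|_{H^1}\le C\big(M+\|v(T)\|_{H^1}\big)\rho(s)^\beta .$$

*Proof.* Fix $s$ and let $\Lambda=2\alpha/s^3$. By convexity, $\rho(r)^\alpha\le\rho(s)^\alpha e^{\Lambda(r-s)}$ for all $r>0$.

On the modes $\lambda_k\le\Lambda$ we use $v(s)=\int_0^se^{(s-r)A}f(r)\,dr$. The $H^1$ norm of this part is at most $C(1+\Lambda)^{1/2}M\rho(s)^\alpha$.

On the other modes we use $v(s)=e^{-(T-s)A}v(T)-\int_s^Te^{-(r-s)A}f(r)\,dr$. There, $e^{-r(A-\Lambda)}$ maps $X$ to $H^1$ with norm at most $C(1+\Lambda+1/r)^{1/2}$. Moreover $e^{-\Lambda(T-s)}\le\rho(s)^\alpha/\rho(T)^\alpha$. The powers of $\Lambda$ are absorbed by $\rho^{\alpha-\beta}$. ∎

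### 2.3. The quadratic term

For $p\in L^2$ with compact support in $[0,\infty)$ and $K\in Z$, set
$$V_p(s)=-\int_s^\infty p(r)\,e^{-(r-s)A}(\mu\varphi_1)\,dr,\qquad Q_K(p)=-\int_0^\infty e^{-\lambda_Ks}p(s)\langle\mu V_p(s),\varphi_K\rangle\,ds .$$
In the expansion in powers of $p$ of the solution starting from $\varphi_1$, the first order term is $V_p$. The number $Q_K(p)$ is the $K$-th component of the second order term at $s=0$.

**Lemma 2.4.** *We have*
$$Q_K(p)=\frac1{2\pi}\int_{\mathbb R}S_K(\omega)\Big|\hat p\Big(\frac{\lambda_K}2+i\omega\Big)\Big|^2d\omega+\sum_{d_j\le0}\beta_j\,\hat p(\lambda_j)\,\hat p(\lambda_K-\lambda_j),\tag{2.6}$$
*where a term with $d_j=0$ is counted with weight $\frac12$. The function $S_K$ is even, bounded and real analytic. As $|\omega|\to\infty$,*
$$S_K(\omega)=c_K\,\omega^{-2}-4\sqrt2\,\pi^2K\nu_K|\omega|^{-7/2}+O(\omega^{-4}).\tag{2.7}$$

*Proof.* The sequence $(\beta_j)$ is summable. With $g=e^{-\lambda_Ks/2}p$,
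$$Q_K(p)=\sum_j\beta_j\iint_{s<r}g(s)g(r)e^{-d_j(r-s)}\,dr\,ds.$$
If $d_j>0$, apply Plancherel's theorem. If $d_j<0$, write the integral as the integral over the whole plane minus the integral over $s>r$, and apply Plancherel's theorem to the latter. If $d_j=0$, the integral is $\frac12\hat p(\lambda_j)^2$. This gives (2.6). The series (1.2) converges uniformly in a strip around $\mathbb R$.

For (2.7), write
$$S_K(\omega)=\omega^{-2}\sum_j\beta_jd_j-\omega^{-2}\sum_j\frac{\beta_jd_j^3}{d_j^2+\omega^2}.$$
The first sum equals $\langle\mu A(\mu\varphi_1)-\frac12A(\mu^2\varphi_1),\varphi_K\rangle=c_K$. For fixed $k$, integration by parts gives
$$\langle\mu\varphi_k,\varphi_j\rangle=-\frac{4k}{\pi^2j^3}\big(\mu'(0)-(-1)^{j+k}\mu'(1)\big)+O(j^{-5}).$$
Hence $\beta_jd_j^3=16\pi^2K\nu_K+(-1)^j\,\mathrm{const}+O(j^{-2})$. The last two terms contribute $O(\omega^{-2})$ to the second sum. Finally, comparison with an integral gives
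$$\sum_j(d_j^2+\omega^2)^{-1}=\frac{|\omega|^{-3/2}}{2\sqrt2}+O(\omega^{-2}).\qquad∎$$

A *loop* is a real function $p\in C_c^\infty(0,\infty)$ with $\hat p(\lambda_j)=0$ for all $j$. For a loop, $V_p$ vanishes outside the convex hull of the support of $p$. Write $Q=(Q_K)_{K\in Z}$. If $p$ is a loop supported to the right of the support of $\tilde p$, then
$$Q(p+\tilde p)=Q(p)+Q(\tilde p).\tag{2.8}$$
Let $\mathcal Y$ be the closure, for the norm $|\cdot|_3$, of the finitely supported sequences indexed by $Z$. Let $\mathbf 1_K$ be the $K$-th unit sequence.

**Proposition 2.5.** *Assume* (a). *For all $y\in\mathcal Y$, $s_0>0$ and $\eta>0$, there is a loop $p$ supported in $(s_0,\infty)$ with $|Q(p)-y|_3\le\eta$.*

*Proof.* We first show that each $Q_K$ takes both signs on loops. A nonzero loop $p_0$ is obtained by taking a bump supported in $(2,3)$, correcting its moments on $[0,1]$ with Lemma 2.2, and translating. Choose $\omega_0\neq0$ such that $S_K(\omega_0)$ has the desired sign and $\hat p_0(\lambda_K/2+i\omega_0)\ne0$. Let $0\ne\chi\in C_c^\infty(0,1)$. The convolution of $p_0$ with
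$$R^{-1/2}e^{\lambda_Ks/2}\cos(\omega_0s)\chi(s/R)$$
is a loop. By (2.6), as $R\to\infty$, the value of $Q_K$ on this loop tends to a positive multiple of $S_K(\omega_0)$.

Let $\mathcal C$ be the set of $y\in\mathcal Y$ for which the conclusion holds for all $s_0$ and $\eta$. By (2.8), it is a closed convex cone. We show by induction on $K\in Z$ that $\pm\mathbf 1_K\in\mathcal C$.

Take a loop with $Q_K(p)=\pm1$ and set $p_R=e^{\lambda_KR/2}p(\cdot-R)$. Then
$$Q_J(p_R)=e^{(\lambda_K-\lambda_J)R}Q_J(p),\qquad J\in Z.$$
The sequence $Q(p)$ is bounded, so the components with $J>K$ tend to zero in $|\cdot|_3$ as $R\to\infty$. Fix a large $R$. By the induction hypothesis and (2.8), the components with $J<K$ can be cancelled, to any accuracy, by a loop supported further to the right. ∎

## 3. Antisymmetric potentials

In this section $\mu$ is an antisymmetric polynomial with $\mu'(0)\ne0$, and $K\ge3$ is odd. Adding a constant to $\mu$ changes neither $\beta_j$ nor $c_K$, hence neither $S_K$ nor $Q_K$. We therefore assume that $\mu$ is skew.

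We first reduce the quadratic term to a boundary value. Define
$$M_0=\mu,\qquad M_{n+1}=LM_n-M_nL.$$
Thus $M_1=-2\mu'\partial_x-\mu''$. Each $M_n$ is a differential operator of order at most $n$ which maps skew functions to symmetric ones. Each commutator lowers the degree of the coefficients, so $M_n=0$ for $n>\deg\mu$. All sums over $n,l\ge0$ below are therefore finite.

Set
$$\ell=L(\mu\varphi_1)(0)=-2\mu'(0)\varphi_1'(0),\qquad m_*=-2\mu'(0)\ell>0,\qquad f_{nl}=L^l\big(\mu L^n(\mu\varphi_1)\big).$$
Then
$$f_{00}(0)=0,\qquad f_{10}(0)=\mu(0)\ell,\qquad f_{01}(0)=2\mu(0)\ell.\tag{3.1}$$

**Lemma 3.1.** *Let $\Gamma_1,\Gamma_2$ be functions of $s$, and let $I$ denote a choice of primitive in $s$. Let $U(s,x)$ be smooth, skew in $x$, and satisfy $(-\partial_s+L)U+\Gamma_1\mu\varphi_1=\mathcal E$. Define*
$$H=U-\sum_n(I^{n+1}\Gamma_1)\,L^n(\mu\varphi_1),$$
$$Y=\sum_{n,l}I^{l+1}(\Gamma_2I^{n+1}\Gamma_1)\,f_{nl}+\sum_n(I^{n+1}\Gamma_2)\,M_nH.\tag{3.2}$$
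*Then $Y$ is symmetric in $x$, $(-\partial_s+L)H=\mathcal E$, and*
$$(-\partial_s+L)Y+\Gamma_2\,\mu U=\sum_n(I^{n+1}\Gamma_2)\,M_n\mathcal E.\tag{3.3}$$

*Proof.* Let $G$ be a function of $s$, and let $f$ be a function of $x$ annihilated by a power of $L$. By telescoping,
$$(-\partial_s+L)\sum_n(I^{n+1}G)L^nf=-Gf.$$
This gives the equation for $H$. It also shows that the first sum in (3.2) is mapped to $-\Gamma_2\mu(U-H)$. Since $(-\partial_s+L)M_nH=M_{n+1}H+M_n\mathcal E$, the second sum telescopes as well. It is mapped to $-\Gamma_2\mu H$ plus the right-hand side of (3.3). ∎

### 3.1. The sign of $S_K$ for large $K$

**Proposition 3.2.**

(i) *$S_K(\lambda_K)<0$ for all large odd $K$. The threshold is uniform when $\mu$ ranges over a compact set of skew polynomials of bounded degree with $\mu'(0)\neq0$.*

(ii) *If $c_K\le0$ for all large odd $K$, then $S_K\le0$ on $\mathbb R$ for infinitely many odd $K$.*

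*Proof.* Let $\lambda=\lambda_K$ and $z=\lambda/2+i\omega$ with $\omega\ne0$. Let $\sigma^2=-z-\pi^2$ with $\operatorname{Re}\sigma>0$, and set $\mathcal N=\sigma\coth(\sigma/2)$. We claim that, uniformly in $K$, $\omega$ and $\mu$,
$$S_K(\omega)=\frac{c_K}{|z|^2}-\frac{2\varphi_K'(0)}{|z|^4}\Big(m_*\operatorname{Re}\mathcal N+O\big(1+|\mathcal N|/|z|\big)\Big).\tag{3.4}$$

Apply Lemma 3.1 with $\Gamma_1=e^{zs}$, $\Gamma_2=e^{\bar zs}$, $U=-e^{zs}(A-z)^{-1}(\mu\varphi_1)$ and $\mathcal E=0$. Here $I$ divides an exponential by its exponent. Then $H=e^{zs}H_0$ and $Y=e^{\lambda s}Y_0$, where
$$H_0(x)=H_0(0)\frac{\sinh(\sigma(\frac12-x))}{\sinh(\sigma/2)},\qquad H_0(0)=-\frac{\ell}{z^2}+O(|z|^{-3}).$$
By (3.3) and (2.4), $S_K(\omega)=-2\varphi_K'(0)\operatorname{Re}Y_0(0)$. Moreover,
$$Y_0(0)=\sum_{n,l}\frac{f_{nl}(0)}{\lambda^{l+1}z^{n+1}}+\sum_n\frac{(M_nH_0)(0)}{\bar z^{\,n+1}}.$$

For the first sum, we use
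$$\operatorname{Re}z^{-1}=\frac{\lambda}{2|z|^2},\qquad\operatorname{Re}z^{-2}=-\frac1{|z|^2}+\frac{\lambda^2}{2|z|^4},\qquad\operatorname{Re}z^{-3}=O\Big(\frac\lambda{|z|^4}\Big).$$
By (3.1), its real part is
$$\frac{C(\lambda)}{|z|^{2}}+\frac{\mu(0)\ell\lambda}{2|z|^4}+O(|z|^{-4}),$$
where $C(\lambda)$ does not depend on $\omega$.

For the second sum, we use $H_0^{(2j)}(0)=\sigma^{2j}H_0(0)$ and $H_0^{(2j+1)}(0)=-\sigma^{2j}\mathcal NH_0(0)$. Up to errors $|z|^{-4}O(1+|\mathcal N|/|z|)$:

- the term $n=0$ has real part $-\mu(0)\ell\lambda/(2|z|^4)$;
- the term $n=1$ is $m_*\mathcal N/|z|^4$;
- the terms $n\ge2$ vanish.

The terms containing $\mu(0)$ cancel. Letting $\omega\to\infty$ and using (2.7) identifies the coefficient of $|z|^{-2}$. This proves (3.4).

By (2.5), $c_K=O(K^{-3})$. At $\omega=\lambda_K$, the modulus $|z|$ is of order $K^2$, while $\operatorname{Re}\mathcal N>0$ and $|\mathcal N|$ are of order $K$. Hence $|z|^4S_K(\lambda_K)\le CK-cK^2$, which proves (i).

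For (ii), write $\sigma=\xi\pm i\theta$ with $\xi,\theta>0$. Then
$$\theta^2-\xi^2=\theta_K^2:=\frac{\pi^2(K^2+1)}2,\qquad\operatorname{Re}\mathcal N=\frac{\xi\sinh\xi+\theta\sin\theta}{\cosh\xi-\cos\theta}.$$
Since $\theta_K/(2\pi)=K/\sqrt8+o(1)$, infinitely many odd $K$ satisfy $\theta_K\in[\pi/3,\pi/2]$ modulo $2\pi$. Let $K$ be such an integer, and large.

If $\xi\le K^{1/4}$, then $\theta-\theta_K=o(1)$, so $\sin\theta\ge\frac12$ and $\cos\theta\le\frac23$. Therefore
$$\operatorname{Re}\mathcal N\ge\frac{\xi\sinh\xi+\theta_K/2}{\cosh\xi+1}.$$
If $\xi\ge K^{1/4}$, then $\theta\le C\xi^4$, and $\operatorname{Re}\mathcal N\ge\xi/2$. In both cases $|\mathcal N|\le C|\sigma|$.

Thus, along these $K$, $\inf_\omega\operatorname{Re}\mathcal N\to\infty$ while the error in (3.4) stays bounded. This proves (ii). ∎

### 3.2. Cancellation of the two quadratic effects

The next proposition is the main step of the paper.

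**Proposition 3.3.** *Assume that $c_K>0$ for all large odd $K$. Then there are real, smooth, compactly supported functions $p_*,q_*$ on $[0,\infty)$ with the following properties.*

(i) *$p_*^{(j)}=O(\rho^{1-})$ for all $j\ge0$, and $\hat p_*(\lambda_k)=0$ for all $k$.*

(ii) *$q_*^{(j)}=O(\rho^{2-})$ for all $j\ge0$, and $q_*(s)\ge cs^N\rho(s)^2$ near $0$, for some $c>0$ and $N\in\mathbb R$.*

(iii) *$Q_K(p_*)+c_K\,\hat q_*(\lambda_K)=0$ for every odd $K\ge3$ such that $c_K\neq0$.*

*Proof.* We work in a sector $\Sigma=\{0<|s|<s_0,\ |\arg s|<\theta_0\}$, which we shrink when needed. The notation $\mathcal O(s^\nu)$ stands for a holomorphic function on $\Sigma$ bounded by $C|s|^\nu$. The number $\eta>0$ may decrease from line to line. From now on $If(s)=\int_0^sf$.

Let $G=e^{-\zeta/s^2}$ with $\operatorname{Re}\zeta>0$, and let $f=\mathcal O(s^\nu)$. Then
$$\partial_s(Gf)=G\Big(\frac{2\zeta}{s^3}f+\mathcal O(s^{\nu-1})\Big),\qquad I(Gf)=G\Big(\frac{s^3}{2\zeta}f+\mathcal O(s^{\nu+5})\Big).\tag{3.5}$$
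The first formula follows from Cauchy's estimates. For the second, integration along a ray gives $I(Gf)=G\,\mathcal O(s^{\nu+3})$, and one integration by parts improves this to (3.5).

**First step: an oscillating solution of the linearized equation.** Set
$$\Gamma=e^{-(1+i)/s^2},\qquad\Gamma^*=e^{-(1-i)/s^2},\qquad z=\frac{2(1+i)}{s^3},\qquad z^*=\frac{2(1-i)}{s^3},\qquad\Lambda=z+z^*.$$
Thus $\Gamma\Gamma^*=\rho^2$. Let $\vartheta=\vartheta_0e^{3\pi i/8}$, with $\vartheta_0>0$ small.

Let $r$ lie on the segment $[0,\vartheta s]$. Then $\arg r$ is close to $3\pi/8$, so $e^{-rA}$ is defined. Also $\arg(zr)$ is close to $5\pi/8$, and
$$\log\frac{\Gamma(s+r)}{\Gamma(s)}=zr+O(|r|^2|s|^{-4}).$$
It follows that
$$\Big|\frac{\Gamma(s+r)}{\Gamma(s)}\Big|\le e^{-c|r|/|s|^3},\qquad\Big|\frac{\Gamma(s+r)}{\Gamma(s)}-e^{zr}\Big|\le C\frac{|r|^2}{|s|^4}e^{-c|r|/|s|^3}.\tag{3.6}$$

Define
$$U(s)=-\int_0^{\vartheta s}\Gamma(s+r)\,e^{-rA}(\mu\varphi_1)\,dr.$$
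This function is skew in $x$ and holomorphic with values in $D(A)$, and $\|U\|_{H^2}\le C|\Gamma|$. An integration by parts gives
$$(-\partial_s+A)U+\Gamma\mu\varphi_1=\mathcal E:=(1+\vartheta)\,\Gamma((1+\vartheta)s)\,e^{-\vartheta sA}(\mu\varphi_1).$$
By (3.6), $\|\mathcal E\|_{H^k}\le C_k|\Gamma|e^{-c/|s|^2}$ for every $k$. The equation and Cauchy's estimates then show that $U$ is smooth in $x$, and that each $\|U/\Gamma\|_{H^k}$ is bounded by a power of $1/|s|$.

**Second step: the boundary layer.** Let $w(r)=\partial_x\big(e^{-rA}(\mu\varphi_1)\big)(0)$. By (2.5), $\lambda_jb_j\varphi_j'(0)=4\ell+O(j^{-2})$ for even $j$. Poisson's summation formula gives, for the values of $r$ considered above,
$$w'(r)=-4\ell\sum_{j\text{ even}}e^{-\lambda_jr}+O(1)=-\frac{\ell}{\sqrt{\pi r}}+O(1).$$
Hence $w(r)=(\mu\varphi_1)'(0)-2\ell\sqrt{r/\pi}+O(|r|)$. Inserting this in the definition of $U$ and using (3.6), we get
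$$U_x(s,0)=\Gamma\Big(\frac{(\mu\varphi_1)'(0)}z+\frac{\ell\sigma}{z^2}+\mathcal O(s^5)\Big),\qquad\sigma=\sqrt{-z}.$$
The square root is the principal one, so $\arg\sigma=-3\pi/8$ for real $s$.

Let $H,Y$ be given by Lemma 3.1, with $\Gamma_1=\Gamma$ and $\Gamma_2=\Gamma^*$. By (3.5),
$$H(s,0)=\Gamma\Big(-\frac\ell{z^2}+\mathcal O(s^8)\Big),\qquad H_x(s,0)=\Gamma\Big(\frac{\ell\sigma}{z^2}+\mathcal O(s^5)\Big).$$
The equation for $H$ then gives $\partial_x^jH(s,0)=\Gamma\,\mathcal O(s^{6-3j/2})$ for every $j$.

We evaluate (3.2) at $x=0$. The terms with $n+l\ge2$ in the first sum, and those with $n\ge2$ in the second, are $\rho^2\mathcal O(s^{12})$. By (3.1) and (3.5), the others give
$$Y(s,0)=\rho^2\left(\mu(0)\ell\Big[\frac1{\Lambda z^2}+\frac2{\Lambda^2z}-\frac1{z^*z^2}\Big]+\frac{m_*\sigma}{(zz^*)^2}+\mathcal O(s^{11})\right).$$
The square bracket equals $(z^*-z)/(\Lambda^2zz^*)$, which is purely imaginary for real $s$. Since $m_*>0$ and $\operatorname{Re}\sigma>0$, we conclude that
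$$\Phi(s):=Y(s,0)+\overline{Y(\bar s,0)}=\rho^2\big(\Phi_0\,s^{21/2}+\mathcal O(s^{11})\big),\qquad\Phi_0>0.\tag{3.7}$$

**Third step: construction of $p_*$.** Let $\chi$ be a smooth cutoff, equal to $1$ on some interval $[0,s_1]$ and supported in $[0,s_0)$. Let $n\in\{1,2\}$, and let $f$ be holomorphic on $\Sigma$ with $|f|\le C|\Gamma|^n$. Then
$$\widehat{\chi^nf}(\lambda)=O(E_{n+\eta}(\lambda)),\qquad\lambda\ge0.\tag{3.8}$$
To see this, replace $[0,s_1]$ by a segment of the ray $\arg s=\theta$, with $\theta>0$ small, followed by a vertical segment. On the ray,
$$|\Gamma(s)|=\rho(\operatorname{Re}s)^{(\cos2\theta+\sin2\theta)\cos^2\theta},$$
and the exponent is larger than $1$. The rest of the integral is $O(e^{-\lambda s_1})$.

Set $p^\flat=2\chi\operatorname{Re}\Gamma$ and $U^\flat=2\chi\operatorname{Re}U$. By (3.8) and Lemma 2.2, there is a function $h$ such that $p_*=p^\flat+h$ satisfies (i), and $h$ and all its derivatives are $O(\rho^{1+\eta})$.

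The difference $V_{p_*}-U^\flat$ vanishes at $s=0$ and for large $s$. It solves (2.1) with a source that is $O(\rho^{1+\eta})$. By Lemma 2.3 it is $O(\rho^{1+\eta})$. Therefore, uniformly in $K$,
$$Q_K(p_*)=-2\operatorname{Re}\int_0^\infty\chi^2e^{-\lambda_Ks}\langle(\Gamma+\Gamma^*)\mu U,\varphi_K\rangle\,ds+O(E_{2+\eta}(\lambda_K)).$$
By (3.8), the term containing $\Gamma\mu U$ can be included in the error. By (3.3) and (2.4),
$$\langle\Gamma^*\mu U,\varphi_K\rangle=(\partial_s-\lambda_K)\langle Y,\varphi_K\rangle+2\varphi_K'(0)Y(s,0)+O(\rho^{2+\eta}).$$
After an integration by parts, the first term on the right contributes $O(e^{-\lambda_Ks_1})$. Thus
$$Q_K(p_*)=-2\varphi_K'(0)\,\widehat{\chi^2\Phi}(\lambda_K)+O(E_{2+\eta}(\lambda_K)).\tag{3.9}$$

**Fourth step: construction of $q_*$.** By (2.5), $c_K=2\varphi_K'(0)\,\mathfrak c(1/\lambda_K)$ for a polynomial $\mathfrak c$. By assumption, its term of lowest degree is $c_*\xi^d$ with $c_*>0$.

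We solve $\mathfrak c(I)q=\Phi$ on $(0,s_0)$. Differentiating $d$ times gives a Volterra equation of the second kind with a polynomial convolution kernel. Hence
$$q=c_*^{-1}\big(\Phi^{(d)}+k*\Phi^{(d)}\big)$$
for a smooth kernel $k$. By (3.5) and (3.7),
$$q(s)=\Big(\frac{4^d\Phi_0}{c_*}+o(1)\Big)s^{21/2-3d}\rho(s)^2\qquad(s\to0),$$
and all derivatives of $q$ are $O(\rho^{2-})$.

The function $\mathfrak c(I)(\chi q)-\chi^2\Phi$ vanishes on $[0,s_1]$ and has polynomial growth. Its Laplace transform is thus $O(e^{-\lambda s_1})$ for $\lambda\ge1$. Together with (3.9), this yields
$$Q_K(p_*)+c_K\widehat{\chi q}(\lambda_K)=O(E_{2+\eta}(\lambda_K)).$$
The reciprocals of the nonzero $c_K$ grow at most polynomially. So Lemma 2.2 removes the error by a correction of $\chi q$ which is $O(\rho^{2+\eta})$, together with all its derivatives. The corrected function $q_*$ satisfies (ii) and (iii). ∎

## 4. Proof of Theorem 1.1

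The implication (b)$\Rightarrow$(c) is trivial.

### 4.1. Necessity

By Lemma 2.1, the next proposition gives (c)$\Rightarrow$(a), as well as its version for $L^2$.

**Proposition 4.1.** *Let $K\in Z$ with $\nu_K\ne0$, and suppose that $S_K$ does not change sign. Then (1.1) is not $H^1$-locally controllable in any time. If $c_K\ne0$, it is not $L^2$-locally controllable in any time.*

*Proof.* Fix $T$ and extend controls by zero. Negative Sobolev norms are taken on $\mathbb R$. Let $N=1$ if $c_K\ne0$, and $N=7/4$ otherwise. We first show that
$$\int_{\mathbb R}|S_K(\omega)|\,|\hat p(\lambda_K/2+i\omega)|^2d\omega\ge c\|p\|_{H^{-N}}^2.\tag{4.1}$$
Otherwise, there are functions $g_n=e^{-\lambda_Ks/2}p_n$, supported in $[0,T]$ and of norm one in $H^{-N}$, for which the integral tends to zero. Along a subsequence, their Fourier transforms converge locally uniformly. The limit is zero, because $S_K\ne0$ almost everywhere. By (2.7), $|S_K|\ge c|\omega|^{-2N}$ for large $|\omega|$. Hence $\|g_n\|_{H^{-N}}\to0$, a contradiction.

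Let $n=\|p\|_{H^{-1}}$ and $P(s)=\int_s^Tp$. By duality, $\|P\|_{L^2}+|P(0)|\le Cn$. With this choice, $p+\dot P=0$ in (2.3). The operator $PD-P^2(\mu')^2$ maps $C([0,T];X)\cap L^2(0,T;H_0^1)$ to $L^1(0,T;X)$, with norm at most $C(n+n^2)$. The Duhamel operator maps the latter space back into the former.

Let $\mathcal U(p)$ be the operator sending $u_0$ to the final state. By a Neumann series, $\theta\mapsto\mathcal U(\theta p)$ is holomorphic and uniformly bounded for $|\theta|\le c/n$. By Cauchy's estimates, its term of degree $j$ in $p$ has norm at most $C(Cn)^j$.

Let $\varsigma=\pm1$ be the sign of $S_K$. Suppose that $u_0=\varphi_1+\varsigma\eta\varphi_K$, with $0<\eta\le1$, is steered to $\varphi_1$, and that $n$ is small. For each $j\notin Z$, the $j$-th component of the final state gives $\hat p(\lambda_j)=O(n^2+\eta n)$. So the finite sum in (2.6) is $O(n^3+\eta n)$. The $K$-th component and (4.1) then give
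$$\eta e^{-\lambda_KT}+c\|p\|_{H^{-N}}^2\le C(n^3+\eta n).\tag{4.2}$$

If $N=1$, this is impossible when $\|p\|_{L^2}$ is small.

If $N=7/4$, we use $|\hat p(i\omega)|\le C\|p\|_{H^1(0,T)}/(1+|\omega|)$. Splitting frequencies at $\Omega\ge1$, we get
$$n^2\le C\Omega^{3/2}\|p\|^2_{H^{-7/4}}+C\Omega^{-3}\|p\|_{H^1(0,T)}^2.$$
Optimizing in $\Omega$ gives $n^3\le C\|p\|_{H^{-7/4}}^2\|p\|_{H^1(0,T)}$. So (4.2) is impossible when $\|p\|_{H^1(0,T)}$ is small. In both cases the smallness threshold does not depend on $\eta$. ∎

**Remark 4.2.** If $c_K\neq0$ for some $K\in Z$, the time in (b) cannot be arbitrarily small. This is the classical first quadratic obstruction [7, 8, 12], and we recall the argument.

Take $\varsigma=\operatorname{sign}c_K$, $T\le1$ and $n_0=\|P\|_{L^2}$ in the proof above. Then $\|\tilde u-\varphi_1\|\le C(\sqrt T\,n_0+n_0^2+\eta)$. The same bound holds for $|P(0)|$, since $\tilde u(0)=e^{P(0)\mu}\varphi_1$. Because $|\langle Dv,\varphi_K\rangle|\le C\|v\|$, the $K$-th component of (2.3) gives
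$$\eta+n_0^2\le C(Tn_0^2+n_0^3+\eta n_0+\eta^2).$$
This is impossible when $T$, $n_0$ and $\eta$ are small.

### 4.2. Sufficiency: the reference trajectories

Assume (a). In case (I) of Lemma 2.1, set $F=Z$.

In case (II) we have $1\notin Z$, since otherwise $S_1\ge0$ by (1.2). By (2.5), for large odd $K$ the numbers $c_K$ are all zero or all of the same strict sign. By Proposition 3.2(ii), they are positive. So Proposition 3.3 applies, and we define the finite set $F=\{K\in Z:c_K=0\}$.

**Lemma 4.3.** *There are $T>\tau>0$ and smooth functions $p_y,a_y$ on $[0,T]$, indexed by $y\in[-1,1]^F$ and vanishing near $T$, with the following properties, where $q_y=a_y^2/2$.*

(i) *$\hat p_y(\lambda_k)=0$ for all $k$. The functions $p_y$, $a_y$ and all their derivatives are $O(\rho^{1-})$.*

(ii) *In case* (I), *$a_y=0$. In case* (II), *$a_y>0$ on $(0,\tau]$, and there $1/a_y$ and all its derivatives are $O(\rho^{-1-})$.*

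(iii) *The number $Q_K(p_y)+c_K\hat q_y(\lambda_K)$ is zero for $K\in Z\setminus F$. For $K\in F$ it differs from $y_K$ by at most $\frac12$.*

*The dependence on $y$ is continuous in each of the weighted norms appearing in* (i) *and* (ii).

*Proof.* Consider case (II). Choose $\tau$ such that $q_*>0$ on $(0,3\tau]$. Let $\chi\ge0$ be a cutoff equal to $1$ on $[0,2\tau]$ and supported in $[0,3\tau)$. By Proposition 3.3(iii), the sequence
$$\xi_K=Q_K(p_*)+c_K\widehat{\chi^2q_*}(\lambda_K)$$
is $O(e^{-2\tau\lambda_K})$, so it belongs to $\mathcal Y$.

Let $\eta>0$. Proposition 2.5 provides loops $p_0$ and $p_K^\pm$, $K\in F$, such that
$$|Q(p_0)+\xi|_3\le\eta,\qquad|Q(p_K^\pm)\mp\mathbf 1_K|_3\le\eta.$$
We choose them supported in disjoint intervals, to the right of the support of $p_*$. With $y_K^\pm=\max(\pm y_K,0)$, set
$$p_y=p_*+p_0+\sum_{K\in F}\Big(\sqrt{y_K^+}\,p_K^++\sqrt{y_K^-}\,p_K^-\Big).$$
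By (2.8), the sequence $Q_K(p_y)+c_K\widehat{\chi^2q_*}(\lambda_K)$ is within $C\eta$ of $y$ in $|\cdot|_3$.

We cancel its components in $Z\setminus F$ by adding to $\chi^2q_*$ a function $k_y$ given by Lemma 2.2. This function is supported in $[0,\tau]$ and satisfies $|k_y^{(j)}|\le C_j\eta\rho^{5/2}$. For small $\eta$ we have $|k_y|\le q_*/2$ on $(0,\tau]$. Set
$$a_y=\sqrt{2(\chi^2q_*+k_y)}.$$
This function is positive on $(0,2\tau]$ and equals $\chi\sqrt{2q_*}$ on $[\tau,3\tau]$, so it is smooth. The bounds follow from Proposition 3.3(ii) and the chain rule. We take $T$ beyond all the supports.

In case (I), use the same $p_y$ with $p_*=p_0=0$, and take $a_y=0$. ∎

Let $\Pi_2$ be the orthogonal projection onto the closed span of the lost directions, and let $\Pi_1=\mathrm{Id}-\Pi_2$. Set $V=V_{p_y}$, and let $W$ solve
$$-\dot W+AW+\Pi_2\big(p_y\mu V-q_y(\mu')^2\varphi_1\big)=0,$$
$$W(T)=-\sum_{K\in F}e^{\lambda_KT}\big(Q_K(p_y)+c_K\hat q_y(\lambda_K)\big)\varphi_K.\tag{4.3}$$
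By (2.2) and Lemma 4.3, $V(0)=W(0)=0$. Since $\dot V=V_{\dot p_y}$, Lemma 2.3 gives, in $H^1$,
$$V,\ \dot V=O(\rho^{1-}),\qquad W=O(\rho^{2-}).$$

### 4.3. Sufficiency: the nonlinear equation

Fix $m\in\mathbb N$ and set
$$\kappa=\frac1{2m+2},\qquad\gamma=\frac\kappa8.$$
Let $\delta>0$ be small, and let $v_0\in H^1_0$ with $\|v_0\|_{H^1}\le\delta^3$. We shall steer $\varphi_1+v_0$ to $\varphi_1$ in time $T$, by a control which vanishes near $s=T$ and satisfies $\|p\|_{H^m}\le C\delta^{1/2}$. This proves (b) in time $T+1$, because one unit of free evolution maps $X$ boundedly into $H^1_0$.

**First step: the unknowns.** Consider triples $(w,h,g)$, where $w\in C([0,T];H_0^1)$, $h\in C^m$, $g\in C^{m+1}$, and $h=g=0$ on $[\tau,T]$. Let $\mathcal B$ be the Banach space of those triples for which the norm
$$\sup_{0<s\le T}\left(\frac{\|\Pi_1w\|_{H^1}+\sum_{j\le m}|h^{(j)}|}{(\delta\rho)^{1+2\gamma}}+\frac{\|\Pi_2w\|_{H^1}+\sum_{j\le m+1}|g^{(j)}|}{(\delta\rho)^{2+\gamma}}\right)$$
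is finite. Define
$$k=\frac{g}{\delta a_y},\qquad\Theta(s)=\int_T^s(\delta\rho)^{-\kappa},\qquad P=(\delta a_y+k)\sin\Theta,$$
with $k=0$ on $[\tau,T]$. In case (I) we require $g=0$ and put $k=P=0$. We look for the control and the state in the form
$$p=\delta p_y+h-\dot P,\qquad u=e^{-P\mu}(\varphi_1+v),\qquad v=\delta V+\delta^2W+w.$$

We say that a function has *order* $\alpha$ if it is bounded by $C_\beta\delta^\alpha\rho^\beta$ for every $\beta<\alpha$. The bound must be uniform in $\delta$, in $y$, and on the ball of radius $2$ in $\mathcal B$. A vector valued function $f$ has *orders* $(\alpha_1,\alpha_2)$ if $\Pi_if$ has order $\alpha_i$.

The function $k$ and its first $m+1$ derivatives have order $1+\gamma$. Hence the first $m+1$ derivatives of $P$ have order $1-(m+1)\kappa=\frac12$. This gives the announced bound on $p$.

We have
$$P^2=\delta^2q_y+g+\tfrac12k^2-\tfrac12(\delta a_y+k)^2\cos2\Theta.$$
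Therefore (2.3) is equivalent to
$$-\dot w+Aw+h\mu\varphi_1-g\,\Pi_2\big((\mu')^2\varphi_1\big)+R+f_1\sin\Theta+f_2\cos2\Theta=0,\tag{4.4}$$
where
$$f_1=(\delta a_y+k)D(\varphi_1+\delta V),\qquad f_2=\tfrac12(\delta a_y+k)^2(\mu')^2\varphi_1,$$
and
$$\begin{aligned}R={}&\Pi_1\big(\delta^2p_y\mu V-(\delta^2q_y+g)(\mu')^2\varphi_1\big)+\delta h\mu V\\&+\big((\delta p_y+h)\mu+PD\big)(\delta^2W+w)-\tfrac12k^2(\mu')^2\varphi_1-P^2(\mu')^2v .\end{aligned}$$
In $X$, the first term of $R$ has order $2$ and every other term has order $2+2\gamma$. So $R$ has orders $(2,2+2\gamma)$. Since $\Pi_2D\varphi_1=0$, the functions $f_1,f_2,\dot f_1,\dot f_2$ have orders $(1,2)$.

**Second step: removal of the fast oscillations.** Define
$$w_{\rm osc}=\operatorname{Im}\big(e^{i\Theta}(A-i\dot\Theta)^{-1}f_1\big)+\operatorname{Re}\big(e^{2i\Theta}(A-2i\dot\Theta)^{-1}f_2\big).$$
Then
$$-\dot w_{\rm osc}+Aw_{\rm osc}=f_1\sin\Theta+f_2\cos2\Theta-R',$$
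where $R'$ is given by the same formula as $w_{\rm osc}$, with each $(A-in\dot\Theta)^{-1}f_n$ replaced by its derivative in $s$.

For $\Omega\ge1$, the operator $(A-i\Omega)^{-1}$ has norm at most $\Omega^{-1}$ on $X$, and at most $C\Omega^{-1/2}$ from $X$ to $H^1$. Also $|\ddot\Theta|\le Cs^{-3}\dot\Theta$. Hence $w_{\rm osc}$ has orders $(1+4\gamma,2+4\gamma)$ in $H^1$, and $R'$ has orders $(1+8\gamma,2+8\gamma)$ in $X$.

With $w^\sharp=w+w_{\rm osc}$ and $G=R+R'$, equation (4.4) becomes
$$-\dot w^\sharp+Aw^\sharp+h\mu\varphi_1-g\,\Pi_2\big((\mu')^2\varphi_1\big)+G=0.\tag{4.5}$$
The source $G$ has orders $(1+8\gamma,2+2\gamma)$.

**Third step: a contraction.** Given $(w,h,g)$, compute $G$ and set
$$r_j=e^{-\lambda_jT}\langle v_0,\varphi_j\rangle-\langle\hat G(\lambda_j),\varphi_j\rangle .$$
The numbers $1/|b_j|$, $j\notin Z$, and $1/|c_K|$, $K\in Z\setminus F$, grow at most polynomially. So Lemma 2.2 gives $h_1,g_1$, supported in $[0,\tau]$ and linear in $(r_j)$, such that
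$$b_j\hat h_1(\lambda_j)=r_j\quad(j\notin Z),\qquad -c_K\hat g_1(\lambda_K)=r_K\quad(K\in Z\setminus F),$$
and
$$h_1^{(j)}=O(\delta^{1+8\gamma}\rho^{1+4\gamma}),\qquad g_1^{(j)}=O(\delta^{2+2\gamma}\rho^{2+3\gamma/2}).$$
All the other moments are taken to be zero. In case (I), $g_1=0$.

Let $w^\sharp$ solve (4.5) with this $G$, and with $h_1,g_1$ in place of $h,g$. Prescribe its data by
$$\langle w^\sharp(T),\varphi_j\rangle=\begin{cases}\langle v_0,\varphi_j\rangle,&j\notin F,\\ e^{\lambda_jT}\langle\hat G(\lambda_j),\varphi_j\rangle,&j\in F.\end{cases}$$
By (2.2), $w^\sharp(0)=0$. We define
$$\mathcal T_y(w,h,g)=(w^\sharp-w_{\rm osc},\,h_1,\,g_1).$$
Applying Lemma 2.3 to $\Pi_1w^\sharp$ and to $\Pi_2w^\sharp$, we see that $\mathcal T_y$ maps the ball of radius $2$ in $\mathcal B$ into the ball of radius $C\delta^\gamma$.

The map $\mathcal T_y$ is a polynomial of degree at most three. Restricting it to lines, we deduce that its Lipschitz constant on the unit ball is at most $C\delta^\gamma$. For small $\delta$ it therefore has a unique fixed point in the unit ball. By Lemma 4.3, this fixed point depends continuously on $y$.

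**Fourth step: the modes in $F$.** The fixed point gives a solution of the controlled equation with $u=\varphi_1$ at $s=0$. At $s=T$ the functions $P$, $V$ and $w_{\rm osc}$ vanish. So $u(T)=\varphi_1+v(T)$, and $v(T)-v_0$ is a combination of the $\varphi_K$ with $K\in F$.

If $F$ is empty, the proof is finished. Otherwise, set
$$J_K(y)=-\delta^{-2}e^{-\lambda_KT}\langle v(T)-v_0,\varphi_K\rangle,\qquad K\in F.$$
By (4.3) and Lemma 4.3(iii), $|J_K(y)-y_K|\le\frac12+C\delta^\gamma\le1$. Thus $y\mapsto y-J(y)$ maps $[-1,1]^F$ continuously into itself. By Brouwer's theorem, $J(y)=0$ for some $y$. For this $y$ we have $v(T)=v_0$. The proof of Theorem 1.1 is complete. ∎

## 5. Proof of Theorems 1.2, 1.3 and 1.4

*Proof of Theorem 1.2.* By (2.5), for odd $K\ge 3$,
$$c_K=-8\,\varphi_K'(0)\varphi_1'(0)\,\mu'(0)\mu''(0)\,\lambda_K^{-2}+O(K^{-5}).$$
In case (i), $c_K<0$ for large odd $K$, and we apply Propositions 3.2(ii) and 4.1.

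In case (ii), $c_K>0$ for large odd $K$. For these $K$, the function $S_K$ is positive at infinity by (2.7), and negative at $\lambda_K$ by Proposition 3.2(i). ∎

*Proof of Theorem 1.3.* We argue as in [1]. If $\langle u_0,\varphi_1\rangle=0$, then $u_0=0$. Otherwise, by linearity in $u$, we may assume that $\langle u_0,\varphi_1\rangle=1$. Then $\|e^{-tA}u_0-\varphi_1\|\le Re^{-\lambda_2t}$. So, after a free evolution whose length depends only on $R$, Theorem 1.1(b) applies. ∎

*Proof of Theorem 1.4.* We use the original time $t$ and equation (1.1). In the variable $r=x-\frac12$, the free solution starting from $u_0$ is
$$f(t,r)=\sqrt2\,e^{-\pi^2t}\cos(\pi r)\big(1+\eta e^{-8\pi^2t}(4\cos^2\pi r-3)\big).$$
For small $\eta$ it is positive for $|r|<\frac12$. The function $\phi=\partial_r\log f$ is odd and solves $\phi_t=\phi_{rr}+2\phi\phi_r$. It differs from $-\pi\tan\pi r$ by a smooth odd function of size $O(\eta)$. Hence $\phi_r<0$ and $\phi_{rr}\le0$ on $[0,\frac12)$.

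For $\ell>1$, set $\phi^\ell(t,r)=\ell^{-1}\phi(t/\ell^2,r/\ell)$. This function solves the same equation and is smooth on $[0,T]\times[0,\frac12]$. Moreover $\phi^\ell(0,r)\ge\phi(0,r)$ for $0\le r<\frac12$.

Suppose first that $p$ is smooth. Then $u>0$ in the interior, and $g=\partial_x\log u$ solves
$$g_t=g_{xx}+2gg_x-p\mu',$$
where $\mu'$ is constant. We claim that
$$\Xi(t,x,x'):=g(t,x')-g(t,x)-2\phi^\ell\Big(t,\frac{x'-x}2\Big)\le0,\qquad0<x\le x'<1.\tag{5.1}$$

This holds for $x=x'$. It holds at $t=0$ because $\phi_r$ is even and nonincreasing in $|r|$, so its integral over an interval of given length is largest when the interval is centered.

It also holds near the boundary. Indeed, $u_0$ satisfies the compatibility conditions, so $u_x$ and $u_{xx}$ are continuous on $[0,T]\times[0,1]$. By Hopf's lemma, $u_x\ne0$ at the endpoints. Therefore
$$g_x\le C-\frac c{\min(x,1-x)^2}.$$
Since $\Xi\le\int_x^{x'}(g_x+\sup|\phi^\ell_r|)$, we get $\Xi\le0$ whenever $x$ or $x'$ is close enough to an endpoint.

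Let $\Lambda>2\sup|\phi_r^\ell|$. If (5.1) failed, $e^{-\Lambda t}\Xi$ would attain a positive maximum at a point with $t>0$ and $0<x<x'<1$. At that point,
$$g_x(x)=g_x(x')=\phi_r^\ell,\qquad g_{xx}(x')-g_{xx}(x)\le2\phi^\ell_{rr}.$$
The control cancels in $\Xi_t$, so $\Lambda\Xi\le\Xi_t\le2\phi_r^\ell\,\Xi$. This is a contradiction, and (5.1) is proved.

Letting $\ell\to1$ in (5.1), we find that
$$r\longmapsto\frac{u(T,\frac12+r)\,u(T,\frac12-r)}{f(T,r)^2}$$
is nonincreasing on $[0,\frac12)$. The final state depends continuously on $p\in L^1(0,T)$. So, for every such $p$, this quotient agrees almost everywhere with a nonincreasing function. It is positive, because $u\ge e^{-\|\mu\|_\infty\|p\|_{L^1}}f$.

If $u(T)$ were a multiple of $\varphi_1$, the quotient would be a positive multiple of
$$\big(1+\eta e^{-8\pi^2T}(4\cos^2\pi r-3)\big)^{-2},$$
which is strictly increasing. This contradiction ends the proof. ∎

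## 6. Applications

We apply the previous results to cubic perturbations of the uniform field,
$$\mu_\varepsilon(x)=x+\varepsilon\Big(x-\frac12\Big)^3 .$$
These potentials are antisymmetric, so $\varphi_3,\varphi_5,\dots$ are lost for every $\varepsilon$. The uniform field turns out to be the threshold between the two possible behaviors.

**Proposition 6.1.** *There is $\varepsilon_0>0$ such that the following holds for $\mu=\mu_\varepsilon$.*

(i) *If $0<\varepsilon\le\varepsilon_0$, then property* (b) *of Theorem 1.1 holds. Moreover, every $u_0\notin\varphi_1^\perp$ can be steered exactly to the trajectory $\langle u_0,\varphi_1\rangle\psi_1$ in finite time.*

(ii) *If $-\frac43<\varepsilon\le0$, then (1.1) is not $L^2$-locally controllable in any time.*

*Proof.* We have $\mu_\varepsilon'(0)\mu_\varepsilon''(0)=-3\varepsilon(1+\frac34\varepsilon)$. So (ii) follows from Theorem 1.2(i) when $\varepsilon<0$, and from Theorem 1.4 when $\varepsilon=0$.

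For (i), we have $b_1=\frac12$ and, for even $k$,
$$b_k=-\frac{8k}{\pi^2(k^2-1)^2}+O(\varepsilon k^{-3}).$$
Thus, for small $\varepsilon$, (H) holds and $Z=\{3,5,\dots\}$.

Next, $(\mu_\varepsilon')^2=1+6\varepsilon(x-\frac12)^2+9\varepsilon^2(x-\frac12)^4$. Hence
$$c_K=\frac{48\,\varepsilon K}{\pi^2(K^2-1)^2}+O(\varepsilon^2K^{-3}),\qquad K\in Z.$$
For small $\varepsilon>0$ all these numbers are positive. By (2.7), every $S_K$ is then positive at infinity.

It remains to find a negative value of each $S_K$. By Proposition 3.2(i), there is $K_0$, independent of $\varepsilon\in[0,1]$, such that $S_K(\lambda_K)<0$ for $K\ge K_0$.

For each of the finitely many $K<K_0$, consider first $\varepsilon=0$. Then $c_K=0$ and $\nu_K=2$, so (2.7) gives a point where $S_K$ is negative. By continuity, $S_K$ remains negative at that point for small $\varepsilon$.

Therefore (a) holds, and Theorems 1.1 and 1.3 apply. ∎
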